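# A Landscape Trichotomy for Smooth Entrywise Penalties on the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering can be regularized by fitting a rank-$K$ orthogonal projection $X$ to an affinity matrix under a penalty $\lambda\sum_{i,j}g(X_{ij})$. The existing landscape analysis of this model needs $\lambda$ to be small compared with an eigengap. We determine which penalties give a good landscape for every affinity matrix, dimension and $\lambda$, assuming that $g$ is $C^1$ and piecewise $C^2$.

The answer depends on the reduced penalty $\bar g$ on $[-1/2,1]$, obtained by removing the quadratic part of $g$ at the origin. If $\bar g=0$, every local minimizer is global. If $\bar g$ is convex and nonzero, spurious local minimizers exist, but their objective gap is at most $\lambda\cdot o(K)$, and is $O(\lambda)$ when $g$ is $C^4$ near zero. If $\bar g$ is not convex, the worst gap has order $\lambda K$ for large $K$, and approximating the optimal value within $c\lambda K$ is NP-hard. All constants depend only on $g$. The usual Huber and squared nonnegativity penalties belong to the last class.

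We also give a Cayley rotation method for the convex class, and an entry-dependent penalty for nonnegativity and boundedness whose gap is at most $70\lambda$. For many clusters of equal size, all local minimizers of the latter model approximate the cluster projection under small noise, outliers of small total mass, and bounded monotone perturbations that may exceed the eigengap.

## I. Introduction

Community detection starts from a symmetric affinity matrix $A\in\mathbb R^{n\times n}$ and asks for $K$ groups of mutually similar objects. Spectral clustering computes the point nearest to $A$ on the Grassmann manifold
$$\mathcal P_K=\{X=X^\top:\ X^2=X,\ \operatorname{tr}X=K\}.$$
The projection attached to a true partition is nonnegative, bounded and sparse, while the spectral projection of a noisy matrix need not be. Liang and Zhai [1] therefore study regularized projection matrix approximation (RPMA),
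$$\min_{X\in\mathcal P_K}F_\lambda(X),\qquad F_\lambda(X)=-2\langle A,X\rangle+\lambda\sum_{i,j}g(X_{ij}),\tag{1}$$
and solve it by local Riemannian methods.

At $\lambda=0$, every local minimizer is global. The landscape analysis in [1] perturbs this case, so it requires $\lambda$ to be small relative to the eigenvalue gaps of $A$. That paper asks what happens beyond this range and for other regularizers.

We answer the worst-case form of both questions. Define
$$\Gamma_g(K)=\sup\frac{F_\lambda(X)-\min_{\mathcal P_K}F_\lambda}{\lambda},$$
where the supremum is over all $n>K$, all symmetric $A$, all $\lambda>0$ and all local minimizers $X$.

Convexity of $g$ cannot determine the size of $\Gamma_g$. Adding a multiple of $x^2$ can make $g$ convex or concave, yet it changes (1) only by a constant, because $\|X\|_{\rm F}^2=K$. We show that the deciding property is convexity of the reduced penalty $\bar g$, in which the curvature at the origin has been removed. For $g\in C^2$, this means that $g''(x)\ge g''(0)$ on $[-1/2,1]$.

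Our contributions are as follows. The first three concern penalties $g$ that are $C^1$ and piecewise $C^2$.

- We prove that $\Gamma_g(K)$ is zero if $\bar g=0$, bounded away from zero but $o(K)$ if $\bar g$ is convex and nonzero, and of order $K$ otherwise. In the middle case it is bounded when $g$ is $C^4$ near zero (Theorem 2).
- For convex $\bar g$, we give a method that attains our upper bound, within any tolerance, from every initialization. Its iteration bound is polynomial in $K$, $\|A\|/\lambda$ and the inverse tolerance (Theorem 3).
- For every nonconvex $\bar g$, we prove that additive error $c\lambda K$ is NP-hard to achieve (Theorem 4).
- We construct an entry-dependent penalty for $0\le X_{ij}\le\beta$ with gap at most $70\lambda$. For equal cluster sizes, it gives a robust recovery bound at every local minimizer (Theorem 5).

### A. Related works

Entrywise regularization of projections appears in bounded projection approximation [2], sparse spectral clustering [3] and sparse principal component analysis [4]. The last two relax $\mathcal P_K$ to its convex hull, the Fantope. For smooth convex objectives, Fisher and Garber [5] prove tightness of this relaxation and local convergence, assuming an eigengap in the gradient at the optimum. Tantipongpipat et al. [6] round Fantope solutions with an error bound that grows with the number of constraints. Our upper bounds need no eigengap, do not depend on $n$, and hold at every local minimizer.

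The closest precedent for these bounds is the Grothendieck-type inequality for local optima of Montanari [7] and Mei et al. [8], extended in [9]. It concerns linear objectives under low-rank factorization. We borrow its idea of averaging second-order conditions along directions determined by a solution of the relaxation. Testing a projection by exchanging one direction of its range with one of its kernel is familiar from Hartree–Fock theory [10]. Our last reduction, Lemma 4, is inspired by the Falicov–Kimball model as analyzed by Kennedy and Lieb [11].

Semidefinite programs for block models already have strong robustness guarantees [12], [13]. Theorem 5 differs in applying to every local minimizer of a problem of rank exactly $K$.

## II. Constraints and Penalties

We write $\mathbb S^n$ for the real symmetric matrices and $\|\cdot\|$ for the operator norm. A *contraction* is a symmetric matrix of norm at most one. An *involution* is a symmetric matrix whose square is $I$. The Fantope is
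$$\mathcal F_K=\{Y\in\mathbb S^n:\ 0\preceq Y\preceq I,\ \operatorname{tr}Y=K\}.$$
If $0\preceq Y\preceq I$, then $\|Y-I/2\|\le1/2$, so every entry of $Y$ lies in $\mathcal I=[-1/2,1]$.

### A. Entry-independent Penalties

Call $g$ *admissible* if $g\in C^1(\mathcal I)$, $g(0)=g'(0)=0$, and $\mathcal I$ splits into finitely many closed intervals on each of which $g$ is $C^2$. The condition at zero is a normalization, since a linear term can be absorbed into $A$. The *reduced penalty* is
$$\bar g(x)=g(x)-\frac a2x^2,\qquad a=\frac{g''(0+)+g''(0-)}2 .$$
Replacing $g$ by $\bar g$ changes (1) by the constant $\lambda aK/2$, and replacing $A$ by $A/\lambda$ reduces to $\lambda=1$. In Sections III and IV we therefore use
$$F(X)=-2\langle A,X\rangle+R(X),\qquad R(X)=\sum_{i,j}\bar g(X_{ij}),\qquad \ell=\sup_{\mathcal I}|\bar g''|.$$
The three entrywise penalties of [1] reduce as follows.

*a) Bounded penalty.* Let $g(x)=\operatorname{dist}(x,[\alpha,\beta])^2$ with $\alpha<0<\beta$. Then $\bar g=g$ is convex, and $\bar g''(x)\le2x^2/\tau^2$ with $\tau=\min\{-\alpha,\beta\}$.

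*b) Non-negativity penalty.* For $g(x)=\min\{x,0\}^2$, we get $\bar g(x)=-x|x|/2$, which is not convex. The bounded penalty with $\alpha=0<\beta$ has the same reduced form near zero.

*c) Sparsity penalty.* For the Huber penalty with threshold $0<\delta<1$, we get $\bar g(x)=-\max\{|x|-\delta,0\}^2/(2\delta)$, which is not convex.

### B. Entry-dependent Penalties

The row-sum penalty satisfies $\|X\mathbf 1-\mathbf 1\|_2^2=n-\mathbf 1^\top X\mathbf 1$ on $\mathcal P_K$. It can be absorbed into $A$ and does not affect the classification.

For Section V we introduce another penalty. Given $\beta>0$, let $\psi(x)=x\log(x/\beta)-x+\beta$ for $x\ge\beta$, and $\psi(x)=0$ otherwise. Put
$$R_\beta(X)=\sum_i\psi(X_{ii})+\sum_{i\ne j}r_{ij},\qquad r_{ij}=\frac{\min\{X_{ij},0\}^4}{d_id_j},\qquad d_i=X_{ii}+\beta.\tag{2}$$
On $\mathcal P_K$, this vanishes exactly when all entries lie in $[0,\beta]$.

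## III. Local Geometry and Global Landscape

### A. First- and Second-Order Conditions

Fix $X\in\mathcal P_K$ and write $Q=I-X$. For unit vectors $u\in\operatorname{ran}X$ and $v\in\operatorname{ran}Q$, replacing $u$ by $u\cos t+v\sin t$ gives the curve
$$X(t)=X+\sin t\cos t\,(uv^\top+vu^\top)+\sin^2t\,(vv^\top-uu^\top)\in\mathcal P_K.\tag{3}$$
Given $G\in\mathbb S^n$ and an entrywise nonnegative $h\in\mathbb S^n$, define
$$\theta(u,v)=v^\top Gv-u^\top Gu+2\sum_{i,j}h_{ij}v(i)^2u(j)^2,\qquad \chi=2\max_i\sum_jh_{ij}X_{jj}.$$
Let $(u_k)$ and $(v_l)$ be orthonormal eigenbases of $XGX$ on $\operatorname{ran}X$ and of $QGQ$ on $\operatorname{ran}Q$.

**Lemma 1 (Averaging over rotations).** *Let $\varepsilon\ge0$. If $\theta(u_k,v_l)\ge-\varepsilon$ for all $k,l$, then every $Y\in\mathcal F_K$ satisfies*
$$\langle G,X-Y\rangle\le\chi+K\varepsilon+K\|QGX\|.$$

*Proof.* The part $QGX+XGQ$ of $G$ is orthogonal to $X$ and has norm $\|QGX\|$. It contributes at most $K\|QGX\|$.

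Put $p_k=1-u_k^\top Yu_k$ and $q_l=v_l^\top Yv_l$. These numbers lie in $[0,1]$. Since $\operatorname{tr}Y=K$, both families have the same sum $s\le K$. The remaining part of $G$ contributes
$$\sum_kp_k\,u_k^\top Gu_k-\sum_lq_l\,v_l^\top Gv_l .$$
This vanishes if $s=0$. Otherwise it equals
$$\frac1s\sum_{k,l}p_kq_l\,(u_k^\top Gu_k-v_l^\top Gv_l)\le s\varepsilon+\frac2s\sum_{i,j}h_{ij}\Big(\sum_lq_lv_l(i)^2\Big)\Big(\sum_kp_ku_k(j)^2\Big).$$
The last factor is at most $X_{jj}$, and $\sum_{i,l}q_lv_l(i)^2=s$. So the right side is at most $K\varepsilon+\chi$. ∎

**Theorem 1 (Local-to-global inequality).** *Let $f$ be convex and $C^1$ on $\mathcal F_K$, let $X$ be a local minimizer of $f$ on $\mathcal P_K$, and put $G=\nabla f(X)$. Suppose that $h\in\mathbb S^n$ is entrywise nonnegative and that, for $X+\Delta\in\mathcal P_K$,*
$$f(X+\Delta)\le f(X)+\langle G,\Delta\rangle+\frac12\sum_{i,j}h_{ij}\Delta_{ij}^2+o(\|\Delta\|_{\rm F}^2).\tag{4}$$
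*Then*
$$f(X)\le\min_{\mathcal F_K}f+2\max_i\sum_jh_{ij}X_{jj}.$$

*Proof.* Substitute (3) into (4), and use $(x+y)^2\le2x^2+2y^2$ on the entries of $uv^\top+vu^\top$. This gives
$$f(X(t))\le f(X)+2t\,u^\top Gv+t^2\theta(u,v)+o(t^2).$$
Local minimality forces $u^\top Gv=0$ and $\theta(u,v)\ge0$ for all $u,v$. In particular $QGX=0$. Convexity and Lemma 1 now give $f(X)-f(Y)\le\langle G,X-Y\rangle\le\chi$ for every $Y\in\mathcal F_K$. ∎

**Corollary 1.** *Let $g$ be admissible and $\eta,b\ge0$. Suppose that $0\le\bar g''(x)\le\eta+bx^2$ wherever the second derivative exists. Then every local minimizer $X$ of $F$ satisfies*
$$F(X)-\min_{\mathcal P_K}F\le2\eta K+2b\max_iX_{ii}^2\le2\eta K+2b.$$

*Proof.* Taylor's formula gives
$$\bar g(x+z)\le\bar g(x)+\bar g'(x)z+\tfrac12\big(\eta+b(|x|+|z|)^2\big)z^2.\tag{5}$$
Hence (4) holds with $h_{ij}=\eta+bX_{ij}^2$. Apply Theorem 1, using $\sum_jX_{jj}=K$ and $\sum_jX_{ij}^2=X_{ii}$. ∎

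### B. Nonconvex Reduced Penalties

We next show that any nonconvexity of $\bar g$ lets (1) imitate the maximization of
$$H_B(\Sigma)=\sum_{i=1}^m\Sigma_{ii}^2+2\langle B,\Sigma\rangle$$
over contractions $\Sigma\in\mathbb S^m$. A fixed projection places many entries at a point where $\bar g$ is strictly concave. A free block is then spread over those entries so that its effect on all other entries is diffuse. Diffuse entries have negligible cost, because the curvature at zero has been removed.

The first lemma shows that a linear term can hold the fixed part in place.

**Lemma 2 (Confinement).** *Let $X_0$ be a projection, and let $V$ have orthonormal columns with $X_0V=0$. Put $X_1=I-X_0-VV^\top$ and*
$$\pi(X)=\langle X_0,I-X\rangle+\langle X_1,X\rangle.$$
*Then $\pi(X_0+VTV^\top)=0$ for all $T$. For every projection $X$, the matrix $T=V^\top XV$ satisfies $0\preceq T\preceq I$ and*
$$\|X-X_0-VTV^\top\|_{\rm F}^2\le2\pi(X).$$

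*Proof.* Only the last inequality needs an argument. Let $\Delta=X-X_0-VTV^\top$ and $\Pi=X_0+X_1$. Then
$$\|\Delta\Pi\|_{\rm F}^2=\|(I-X)X_0\|_{\rm F}^2+\|XX_1\|_{\rm F}^2=\pi(X).$$
Since $V^\top\Delta V=0$, we also have $\Delta(I-\Pi)=\Pi\Delta(I-\Pi)$, whose squared Frobenius norm is at most $\pi(X)$. ∎

We use one known construction [14], [15]: if $D\ge4$ is a power of four, then $\mathbb R^D$ has $D/2+1$ mutually unbiased orthonormal bases. This means that vectors from different bases have inner product $\pm D^{-1/2}$.

If $\mathcal B$ is the union of $L$ such bases, then every $M\in\mathbb S^D$ satisfies
$$\sum_{\xi\in\mathcal B}(\xi^\top M\xi)^2\le LD\Big(\frac{\operatorname{tr}M}D\Big)^2+\|M\|_{\rm F}^2.\tag{6}$$
To see this, associate to each basis the space of traceless matrices that it diagonalizes. Unbiasedness makes these spaces mutually orthogonal. Bessel's inequality, applied to the traceless part of $M$, gives (6).

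**Lemma 3 (Simulation).** *Let $g$ be admissible with $\bar g$ not convex on $\mathcal I$, and let $\zeta>0$. There is $c_\zeta>0$ such that, for every sufficiently large integer $K_0$, there exist $n_0>K_0$, $\gamma\ge c_\zeta K_0$, reals $\nu_0,\nu_1$ and rational $A_0,A_1\in\mathbb S^{n_0}$ with the following property.*

*For any $m\ge1$ and any contraction $B\in\mathbb S^m$, put*
$$A=I_m\otimes A_0+B\otimes A_1,\qquad K=mK_0,\qquad \nu=m\nu_0+\nu_1\operatorname{tr}B.$$
*Then there is a continuous map $\Sigma$ from $\mathcal P_K$ to the contractions in $\mathbb S^m$ such that:*

*(a) Every $X\in\mathcal P_K$ satisfies $F(X)\ge\nu-\gamma H_B(\Sigma(X))-\zeta\gamma m$.*

*(b) For each involution $\Sigma'\in\mathbb S^m$, some $X\in\mathcal P_K$ satisfies $\Sigma(X)=\Sigma'$ and $F(X)\le\nu-\gamma H_B(\Sigma')+\zeta\gamma m$.*

*Proof.* **Step 1: a direction of negative curvature.** The numbers $\bar g''(0+)$ and $\bar g''(0-)$ sum to zero. We speak of the *continuous case* if both vanish, and the *jump case* otherwise. Define
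$$\Psi(y,z)=\begin{cases}\bar g(y+z)&\text{in the continuous case},\\[2pt] 2\bar g\big(\frac{y+z}2\big)+2\bar g\big(\frac{y-z}2\big)&\text{in the jump case}.\end{cases}$$
In both cases $\Psi(0,z)=o(z^2)$. Put $\kappa(0)=0$. For $y\ne0$, let $\kappa(y)=\partial_z^2\Psi(y,0)$ where it exists. This equals $\bar g''(y)$ or $\bar g''(y/2)$, respectively.

There is $y_0\in(-1/2,1)\setminus\{0\}$ with $\kappa(y_0)<0$ such that $\Psi(y_0,\cdot)$ and $\Psi(|y_0|,\cdot)$ are $C^2$ near zero. In the continuous case, this holds because $\bar g''<0$ on an interval. In the jump case, take $y_0$ close to zero on the side where $\bar g''<0$.

If $\kappa(|y_0|)<0$, set
$$C=\operatorname{diag}(|y_0|,0),\quad \sigma=\operatorname{diag}(1,-1),\quad P=\operatorname{diag}(1,0),\quad \kappa_0=-\kappa(|y_0|)/2.$$
Otherwise $y_0\in(-1/2,0)$, and we set
$$C=|y_0|\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad \sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad P=\frac\sigma2,\quad \kappa_0=-\kappa(y_0).$$
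For either choice, $0\preceq C\preceq I$, $\kappa_0>0$, and $\langle P,\sigma\rangle=\sum_{k,l}|P_{kl}|=1$. The quadratic form $q(N)=\frac12\sum_{k,l}\kappa(C_{kl})N_{kl}^2$ on $\mathbb S^2$ satisfies
$$q(N)\ge-\kappa_0\langle P,N\rangle^2,\qquad q(\sigma)=-\kappa_0.\tag{7}$$
There is also a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for small $z$ and $y\in\{0,y_0,|y_0|\}$,
$$\big|\Psi(y,z)-\Psi(y,0)-\partial_z\Psi(y,0)z-\tfrac12\kappa(y)z^2\big|\le\omega(|z|)z^2.\tag{8}$$
At $y=0$, all three Taylor terms vanish.

**Step 2: the fixed and free parts.** Let $L$ be a large integer, to be chosen in Step 3. Let $D$ be the largest power of four with $(2L+1)D<K_0$. For large $K_0$, there is a union $\mathcal B$ of $L$ mutually unbiased bases of $\mathbb R^D$.

Let $\Phi\in\mathbb R^{LD\times D}$ have rows $\xi^\top/\sqrt L$ for $\xi\in\mathcal B$, so that $\Phi^\top\Phi=I_D$. Put
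$$\hat C=\begin{pmatrix}C&\sqrt{C-C^2}\\ \sqrt{C-C^2}&I_2-C\end{pmatrix},\qquad \iota=\begin{pmatrix}I_2\\0\end{pmatrix}\in\mathbb R^{4\times2},\qquad z_\pm=\frac1{\sqrt2}\begin{pmatrix}1\\ \pm1\end{pmatrix}.$$
The matrix $\hat C$ is a projection of rank two. In the continuous case, define
$$X_0=I_m\otimes\hat C\otimes(I_{LD}-\Phi\Phi^\top),\qquad V=I_m\otimes\iota\otimes\Phi.$$
In the jump case, define
$$X_0=I_m\otimes\hat C\otimes I_{LD}\otimes z_+z_+^\top,\qquad V=I_m\otimes\iota\otimes\Phi\otimes z_-.$$
In both cases $X_0$ is a projection, $V^\top V=I$ and $X_0V=0$. Pad each of the $m$ diagonal blocks with extra coordinates, on which $X_0$ is the identity and $V$ is zero, until $\operatorname{rank}X_0=m(K_0-D)$. Let $n_0$ be the resulting block size.

Take $0\preceq T\preceq I$ on $\mathbb R^m\otimes\mathbb R^2\otimes\mathbb R^D$. Put
$$W=I_m\otimes I_2\otimes\Phi,\qquad Y=I_m\otimes C\otimes I_{LD},\qquad Z=W(T-T_0)W^\top,$$
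where $T_0=I_m\otimes C\otimes I_D$ in the continuous case and $T_0=0$ in the jump case.

In the continuous case, the entries of $X_0+VTV^\top$ that depend on $T$ are $Y_{rs}+Z_{rs}$. In the jump case they are $(Y_{rs}\pm Z_{rs})/2$, with each sign occurring twice. The other entries contribute $m$ times a constant to $R$. Hence
$$R(X_0+VTV^\top)=m\cdot\text{const}+\sum_{r,s}\Psi(Y_{rs},Z_{rs}).$$

The matrix $Y$ vanishes outside the $2\times2$ principal blocks indexed by $(i,\xi)\in\{1,\dots,m\}\times\mathcal B$. Put $S=2T-I$, write $T_{ii}$ and $S_{ii}$ for the diagonal blocks of size $2D$, and let
$$N_{i,\xi}=(I_2\otimes\xi)^\top S_{ii}(I_2\otimes\xi).$$
The $(i,\xi)$ block of $Z$ equals $N_{i,\xi}/(2L)$ plus a constant matrix. Expanding by (8) gives
$$R(X_0+VTV^\top)=\sum_i\mathcal L(T_{ii})+\frac1{4L^2}\sum_{i,\xi}q(N_{i,\xi})+\mathcal E,\qquad|\mathcal E|\le\sum_{r,s}\omega(|Z_{rs}|)Z_{rs}^2,\tag{9}$$
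where $\mathcal L$ is an affine function independent of $m$.

**Step 3: the remainder is uniformly small.** The rows $w_r$ of $W$ satisfy $\|w_r\|^2=1/L$, and $|\langle w_r,w_s\rangle|\le1/(L\sqrt D)$ for $r\ne s$.

Fix $r$ and put $x=(T-T_0)w_r$. Since $\|T-T_0\|\le1$, we have $\|x\|^2\le1/L$. As $Z_{rs}=\langle x,w_s\rangle$ and $W^\top W=I$,
$$|Z_{rs}|\le1/L,\qquad\sum_sZ_{rs}^2\le1/L.$$
In particular, (8) applies once $L$ is large.

At most $\sqrt D/L$ indices $s$ have $|Z_{rs}|>D^{-1/4}$. The Gram matrix of the corresponding vectors $w_s$ has absolute row sums at most $1/L+1/L^2\le2/L$. The squares of these large entries therefore sum to at most $2/L^2$.

Put $\gamma=\kappa_0D/(4L)$. Summing over the $2mLD$ rows gives
$$|\mathcal E|\le2mLD\Big(\frac{\omega(D^{-1/4})}L+\frac{2\omega(1/L)}{L^2}\Big)=\gamma m\cdot\frac8{\kappa_0}\big(L\,\omega(D^{-1/4})+2\omega(1/L)\big).$$
First fix $L\ge4/\zeta$ with $16\,\omega(1/L)/\kappa_0\le\zeta/8$. Then $|\mathcal E|\le\zeta\gamma m/4$ for all large $K_0$. Since $D\ge K_0/(8L+4)$, we also have $\gamma\ge c_\zeta K_0$.

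**Step 4: the quadratic term.** Let $S^{kl}$ be the blocks of $S$ with respect to the factor $\mathbb R^2$. Then $M=\sum_{k,l}P_{kl}S^{kl}$ is a contraction on $\mathbb R^m\otimes\mathbb R^D$. With $M_{ij}$ denoting its $D\times D$ blocks, define
$$\Sigma_{ij}=\frac1D\operatorname{tr}M_{ij}.$$
The matrix $\Sigma$ is an average of principal submatrices of $M$, so it is a contraction.

We have $\langle P,N_{i,\xi}\rangle=\xi^\top M_{ii}\xi$ and $\|M_{ii}\|_{\rm F}^2\le D$. By (6) and (7),
$$\frac1{4L^2}\sum_{i,\xi}q(N_{i,\xi})\ge-\gamma\sum_i\Sigma_{ii}^2-\frac{\gamma m}L.\tag{10}$$

Given an involution $\Sigma'$, take $S=\Sigma'\otimes\sigma\otimes I_D$. This is a traceless involution, so $T=(I+S)/2$ is a projection of rank $mD$, and $X_0+VTV^\top\in\mathcal P_K$. For this choice, $\Sigma=\Sigma'$ and $N_{i,\xi}=\Sigma'_{ii}\sigma$. The left side of (10) is then exactly $-\gamma\sum_i(\Sigma'_{ii})^2$.

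**Step 5: the affinity matrix.** For $X\in\mathcal P_K$, put $T=V^\top XV$ and define $\Sigma(X)$ as in Step 4. With $\pi$ from Lemma 2 and $\Lambda>0$, choose $A$ and $\nu$ so that
$$F(X)=\nu+R(X)-\sum_i\mathcal L(T_{ii})-2\gamma\langle B,\Sigma(X)\rangle+\Lambda\pi(X).\tag{11}$$
This is possible because all terms other than $R$ are affine in $X$. Both $X_0$ and $V$ have the form $I_m\otimes(\cdot)$, and
$$\langle B,\Sigma(X)\rangle=D^{-1}\langle B\otimes P\otimes I_D,\,2T-I\rangle.$$
Thus $A$ and $\nu$ have the stated forms.

Let $X'=X_0+VTV^\top$ and $n=mn_0$. Since $|\bar g'(x)|\le\ell|x|$, we have $\|\nabla R\|_{\rm F}\le\ell\sqrt n$ on the segment from $X$ to $X'$. Lemma 2 gives
$$R(X)+\Lambda\pi(X)\ge R(X')-\ell\sqrt{2n\pi(X)}+\Lambda\pi(X)\ge R(X')-\frac{\ell^2n_0m}{2\Lambda}.$$
Choose $\Lambda$, independently of $m$, so that the last term is at most $\zeta\gamma m/4$ in absolute value.

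Equations (9)–(11) now give (a) with error $3\zeta\gamma m/4$. The projections built in Step 4 have $\pi=0$ and give (b) with error $\zeta\gamma m/4$. Finally, rounding $A_0$ and $A_1$ to rational matrices within operator norm $\zeta\gamma/(16K_0)$ changes $F$ by at most $\zeta\gamma m/4$. ∎

### C. Global Landscape

**Theorem 2 (Trichotomy).** *Let $g$ be admissible. The constants $c>0$ below depend only on $g$.*

1. *If $\bar g=0$ on $\mathcal I$, then $\Gamma_g(K)=0$ for all $K$.*
2. *If $\bar g$ is convex and nonzero on $\mathcal I$, then $\Gamma_g(K)\ge c$ for all $K$, and $\Gamma_g(K)=o(K)$. If also $\bar g''(x)=O(x^2)$ near zero, then $\Gamma_g$ is bounded. This extra condition holds when $g$ is $C^4$ near zero.*
3. *If $\bar g$ is not convex on $\mathcal I$, then $cK\le\Gamma_g(K)\le4\ell K$ for all large $K$. Moreover, for each such $K$ there is an instance with a local minimizer from which every continuous path in $\mathcal P_K$ to a global minimizer raises $F$ by at least $cK$.*

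*Proof.* Part 1 is Corollary 1 with $\eta=b=0$.

*Part 2, upper bounds.* The numbers $\bar g''(0\pm)$ are nonnegative and sum to zero, so both vanish. For every $\eta>0$ there is therefore $b$ with $\bar g''(x)\le\eta+bx^2$. Corollary 1 gives $\Gamma_g(K)=o(K)$. If $\bar g''(x)=O(x^2)$, we can take $\eta=0$. When $g$ is $C^4$ near zero, $\bar g''$ is locally a nonnegative $C^2$ function vanishing at zero, and so is $O(x^2)$.

*Part 2, lower bound.* We have $\bar g\ge0$, and $\bar g$ is positive at $1$ or at $-1/2$. Hence $R(ee^\top)>0$ for $e=(1,0)^\top$ or $e=(1,-1)^\top/\sqrt2$. The function
$$r(s)=R(s\,ee^\top)-sR(ee^\top),\qquad0\le s\le1,$$
vanishes at both endpoints and is negative for small $s>0$. Let $r(s_0)=-\gamma<0$ be its minimum.

Add $N$ coordinates carrying the constant unit vector $w$, and $K-1$ further coordinates on which $X_0$ is the identity. Apply Lemma 2 with $V=[e,w]$. Write $s=e^\top Xe$ and $\tau=e^\top Xw$.

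The points of $\mathcal P_K$ with $\pi=0$ form the circle $\tau^2=s(1-s)$. Uniformly on this circle,
$$R(X)=(K-1)\bar g(1)+R(s\,ee^\top)+o(1)\qquad(N\to\infty).$$
Indeed, the remaining entries have size at most $N^{-1/2}$, their squares sum to at most one, and $\bar g(x)=o(x^2)$.

Choose $A$ so that, up to a constant, $F$ equals
$$R(X)-(K-1)\bar g(1)-sR(ee^\top)-\gamma\tau+\Lambda\pi(X).$$
Let $\Lambda\to\infty$ and then $N\to\infty$. By compactness, the minima of this function over $\{\tau=0\}$, $\{\tau\le0\}$ and $\mathcal P_K$ tend to the minima of $r(s)-\gamma\tau$ over the corresponding parts of the circle. The first limit is $0$, the second lies in $[-\gamma,-\gamma/2]$, and the third is at most $-\gamma-\gamma\sqrt{s_0(1-s_0)}$.

For large parameters, a minimizer over $\{\tau\le0\}$ therefore has $\tau<0$ and is a local minimizer on $\mathcal P_K$. Thus $\Gamma_g(K)\ge\gamma\sqrt{s_0(1-s_0)}>0$, independently of $K$.

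*Part 3.* For the upper bound, apply Theorem 1 to the convex function $F(X)+\frac\ell2\|X\|_{\rm F}^2$ with $h_{ij}=2\ell$.

For the lower bound, use Lemma 3 with $m=1$, $K_0=K$, $B=1/4$ and $\zeta=1/8$. Here $H_B(s)=s^2+s/2$. Its maximum on $[-1,0]$ is $H_B(-1)=1/2$, while $H_B(0)=0$ and $H_B(1)=3/2$. Therefore
$$F\ge\nu-\frac\gamma8\ \text{ on }\{\Sigma=0\},\qquad \nu-\frac{5\gamma}8\le\min_{\{\Sigma\le0\}}F\le\nu-\frac{3\gamma}8,\qquad\min_{\mathcal P_K}F\le\nu-\frac{11\gamma}8 .$$
A minimizer over $\{\Sigma\le0\}$ has $\Sigma<0$, so it is a local minimizer on $\mathcal P_K$. Its gap is at least $3\gamma/4$. Every global minimizer has $\Sigma>0$, so a path to one crosses $\{\Sigma=0\}$ and climbs by at least $\gamma/4$. Since $\gamma\ge c_\zeta K$, the claims follow. ∎

**Corollary 2.** *For the bounded penalty with $\alpha<0<\beta$, every local minimizer of (1) has gap at most $4\lambda\max_iX_{ii}^2/\tau^2$, where $\tau=\min\{-\alpha,\beta\}$. For the Huber penalty with $0<\delta<1$, the non-negativity penalty, and the bounded penalty with $\alpha=0<\beta$, the worst gap has order $\lambda K$ as $K\to\infty$.*

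*Proof.* Combine Section II-A with Corollary 1 and Theorem 2. ∎

## IV. Algorithm

### A. Cayley Rotation Method

Assume the hypotheses of Corollary 1. The curve (3) is generated by the Cayley transform of $vu^\top-uv^\top$ with step size $2\tan(t/2)$, so it preserves feasibility exactly.

At the current point $X$, put
$$G=\nabla F(X),\qquad h_{ij}=\eta+bX_{ij}^2,\qquad \Theta=1+2\|A\|+(\eta+b)\sqrt K.$$
Then $\|G\|\le\Theta$ and $|\theta(u,v)|\le4\Theta$. Substituting (3) into (5), and using $\|X(t)-X\|_{\rm F}\le\sqrt2|t|$, gives
$$F(X(t))\le F(X)+2t\,u^\top Gv+t^2\theta(u,v)+C_0\Theta|t|^3\qquad(|t|\le1)\tag{12}$$
for an absolute constant $C_0\ge1$.

**Algorithm 1.** Given $X\in\mathcal P_K$ and $0<\varepsilon\le1$, set $\varepsilon'=\varepsilon/(2K)$ and $t=\varepsilon'/(5C_0\Theta)$. Repeat:

1. If $\|QGX\|>\varepsilon'$, let $u,v$ be its leading right and left singular vectors.
2. Otherwise, choose a pair $(u,v)=(u_k,v_l)$ with $\theta(u,v)<-\varepsilon'$. If none exists, return $X$.
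3. Choose the sign of $v$ so that $u^\top Gv\le0$, and replace $X$ by $X(t)$.

### B. Complexity and Convergence Analysis

**Theorem 3 (Convergence from any initialization).** *Under the hypotheses of Corollary 1, Algorithm 1 stops after $O(K^4\Theta^3/\varepsilon^3)$ iterations. Its output satisfies*
$$F(X)\le\min_{\mathcal P_K}F+2\eta K+2b+\varepsilon.$$

*Proof.* By (12), a pair chosen in step 1 decreases $F$ by at least $2t\varepsilon'-5C_0\Theta t^2=t\varepsilon'$. A pair chosen in step 2 decreases it by at least $t^2\varepsilon'-C_0\Theta t^3=\frac45t^2\varepsilon'$. Since $|F|\le K\Theta$ on $\mathcal P_K$, the iteration bound follows. At termination, convexity and Lemma 1 bound the gap by $\chi+2K\varepsilon'\le2\eta K+2b+\varepsilon$. ∎

Each iteration uses a bounded number of matrix products and spectral decompositions. We now show that a comparable guarantee is NP-hard for every other admissible penalty.

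**Lemma 4.** *Let $E$ be the adjacency matrix of a graph with $m$ vertices and maximum degree at most three. Let $\mathrm{MC}$ be the size of its maximum cut, and let $0<t\le1/12$. Every contraction $\Sigma$ satisfies*
$$H_{tE}(\Sigma)\le m+2t^2\mathrm{MC}+36t^3m,$$
*and some involution satisfies $H_{tE}(\Sigma)\ge m+2t^2\mathrm{MC}-61t^3m$.*

*Proof.* Given a contraction, put $\delta_i=1-\Sigma_{ii}^2\ge\sum_{j\ne i}\Sigma_{ij}^2$. Cut the graph according to the signs $s_i$ of $\Sigma_{ii}$, breaking ties arbitrarily.

For an uncut edge $ij$, the matrix $I-s_i\Sigma$ is positive semidefinite, and its diagonal entries at $i,j$ are at most $\delta_i,\delta_j$. Hence $|\Sigma_{ij}|\le(\delta_i+\delta_j)/2$. It follows that
$$\begin{aligned}H_{tE}(\Sigma)&\le m-(1-6t)\sum_i\delta_i+4t\sum_{ij\text{ cut}}\Sigma_{ij}\\&\le m+\sum_{ij\text{ cut}}\big(4t\Sigma_{ij}-2(1-6t)\Sigma_{ij}^2\big)\le m+\frac{2t^2\mathrm{MC}}{1-6t}.\end{aligned}$$
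Since $(1-6t)^{-1}\le1+12t$ and $\mathrm{MC}\le3m/2$, the upper bound follows.

For the lower bound, take a maximum cut. Let $J$ be its diagonal sign matrix and $E_c$ the adjacency matrix of its cut edges. Then $JE_c=-E_cJ$, and $N=(I-t^2E_c^2)^{1/2}$ commutes with both matrices. Hence $\Sigma=JN+tE_c$ is an involution.

Using $\|E_c\|\le3$ and $2\sqrt{1-x}\ge2-x-x^2$ on $[0,1]$, we get
$$\sum_i\Sigma_{ii}^2=\sum_iN_{ii}^2\ge2\operatorname{tr}N-m\ge m-2t^2\mathrm{MC}-81t^4m.$$
Also $\langle E,J\rangle=0$ and $\|N-I\|\le9t^2$, so $\langle E,\Sigma\rangle\ge2t\,\mathrm{MC}-27t^2m$. Combining these estimates proves the claim. ∎

**Theorem 4 (Hardness).** *Let $g$ be admissible with $\bar g$ not convex on $\mathcal I$. There are $c,C>0$, depending only on $g$, such that approximating the optimal value of (1) with $\lambda=1$ within additive error $cK$ is NP-hard. Here $K$ is part of the input. The conclusion holds even when $n\le CK$ and $A$ is rational, has norm at most $C$, and has at most $C$ nonzero entries per row.*

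*Proof.* Maximum cut on cubic graphs is APX-hard [16]. Since $\mathrm{MC}\ge3m/4$ for such graphs, there is $\varepsilon_0>0$ for which estimating $\mathrm{MC}$ within $\varepsilon_0m$ is NP-hard.

Fix a rational $0<t<\min\{1/12,\varepsilon_0/33\}$. Apply Lemma 3 with $\zeta=t^3$, a fixed large $K_0$, and $B=tE$. The instance is computable in polynomial time and satisfies the stated restrictions. Since $\operatorname{tr}B=0$, Lemmas 3 and 4 give
$$\Big|\min_{\mathcal P_K}F-\big(m\nu_0-\gamma m-2\gamma t^2\mathrm{MC}\big)\Big|\le62\,t^3\gamma m.$$
Put $c=t^3\gamma/K_0$. An estimate of the optimum within $cK=t^3\gamma m$ determines $\mathrm{MC}$ within $32tm$. The real constants $\nu_0,\gamma,a$ do not depend on the graph, so fixed rational approximations of them keep the total error below $33tm<\varepsilon_0m$. ∎

## V. Application to Community Detection

The squared-distance penalty for $0\le X_{ij}\le\beta$ lies in the hard class. The penalty (2) has the same zero set, but its gap is bounded by an absolute constant times $\lambda$.

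**Proposition 1.** *For all $n>K$, all symmetric $A$ and all $\lambda,\beta>0$, every local minimizer of*
$$-2\langle A,X\rangle+\lambda R_\beta(X),\qquad X\in\mathcal P_K,\tag{13}$$
*has objective value within $70\lambda$ of the minimum.*

*Proof.* The function $\psi$ is convex and $C^1$. The function $\min\{x,0\}^2/y$ is convex and nonincreasing in $y>0$, while $\sqrt{d_id_j}$ is concave. Hence $\sqrt{r_{ij}}$ is convex and nonnegative, so $r_{ij}$ is convex.

The function $r_{ij}$ is $C^2$, with zero Hessian where $X_{ij}\ge0$. If $X_{ij}<0$, put $z=\Delta_{ij}/X_{ij}$ and $z_i=\Delta_{ii}/d_i$. Its second derivative in the direction $\Delta$ is
$$r_{ij}\big[(4z-z_i-z_j)^2-4z^2+z_i^2+z_j^2\big]\le r_{ij}\,(20z^2+7z_i^2+7z_j^2),$$
by Cauchy–Schwarz. Thus $R_\beta$ satisfies (4) with
$$h_{ij}=\frac{20X_{ij}^2}{d_id_j}\quad(i\ne j),\qquad h_{ii}=\psi''(X_{ii}+)+\frac{14}{d_i^2}\sum_{j\ne i}r_{ij}.$$
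We have $x\psi''(x+)\le1$, $r_{ij}\le X_{ij}^2$ and $\sum_jX_{ij}^2=X_{ii}\le d_i$. Therefore $\sum_jh_{ij}X_{jj}\le20+1+14=35$, and Theorem 1 applies. ∎

Now let $X^*$ be the projection of a partition into $K$ clusters of equal size, and put $\beta=K/n$. Its entries equal $\beta$ within clusters and zero across clusters, and its eigengap is one. Suppose that
$$A=X^*+\rho\mathbf 1\mathbf 1^\top+E+O+S,\qquad\rho\ge0,$$
where $E,O,S$ are symmetric and satisfy the following conditions for some $\varepsilon\ge0$ and $M>0$.

- The noise satisfies $\|E\|\le\varepsilon$.
- The outliers satisfy $\sum_{i,j}|O_{ij}|\le\varepsilon n$.
- The monotone perturbation satisfies $S_{ij}\ge0$ within clusters and $-M\beta\le S_{ij}\le0$ across clusters.
- Every row of $O$ and of $S$ has absolute sum at most $M$.

**Theorem 5 (Recovery at every local minimizer).** *Under these assumptions, every local minimizer $X$ of (13) with $\lambda=4MK^{3/4}$ satisfies*
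$$\frac1K\|X-X^*\|_{\rm F}^2\le8\varepsilon+288\,MK^{-1/4}.$$

*Proof.* We have $R_\beta(X^*)=0$ and $\mathbf 1^\top X\mathbf 1\le n=\mathbf 1^\top X^*\mathbf 1$. Also $\|X-X^*\|_{\rm F}^2=2\langle X^*,X^*-X\rangle$. Proposition 1 therefore gives
$$\|X-X^*\|_{\rm F}^2\le2\langle E+O+S,\,X-X^*\rangle-\lambda R_\beta(X)+70\lambda.\tag{14}$$

Put $t=K^{-1/4}$ and $x_i=\max\{X_{ii}-\beta,0\}$. Positive semidefiniteness gives $|X_{ij}|\le\beta+(x_i+x_j)/2$. In the inner product in (14), $E$ contributes at most $2\varepsilon K$, and $O$ contributes at most $2\varepsilon K+M\sum_ix_i$. The entries of $S$ within clusters contribute at most $M\sum_ix_i$.

Across clusters, apply $y\le t+y^4/t^3$ to $y=\max\{-X_{ij},0\}/\sqrt{d_id_j}$. Since $|S_{ij}|\le M\beta\le M\sqrt{d_id_j}$,
$$S_{ij}X_{ij}\le t\,|S_{ij}|\,\frac{d_i+d_j}2+Mt^{-3}r_{ij}.$$
As $\sum_id_i=2K$, these entries contribute at most $2tMK+Mt^{-3}\sum_{i\ne j}r_{ij}$.

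For $0<s\le1$, the maximum of $s(x-\beta)-\psi(x)$ over $x\ge\beta$ is $\beta(e^s-1-s)\le\beta s^2$. Taking $s=t^3$ gives
$$\sum_ix_i\le t^{-3}\sum_i\psi(X_{ii})+t^3K.$$
Altogether,
$$2\langle E+O+S,\,X-X^*\rangle\le8\varepsilon K+8tMK+4Mt^{-3}R_\beta(X).$$
Since $\lambda=4Mt^{-3}$, substitution in (14) proves the theorem. ∎

**Remark.** The relative error tends to zero when $\varepsilon\to0$ and $M=o(K^{1/4})$, although $O$ and $S$ may have norms far above the eigengap. Spectral projection can already fail with $M=2$. Take $\rho=0$ and $E=S=0$, and let $O$ have a single diagonal entry equal to $2$ in each cluster, so that $\varepsilon=2K/n$. As $K/n\to0$, the leading eigenvector in each cluster concentrates on that coordinate, and the relative squared error tends to $2$. The constants in Theorem 5 are not optimized, so this comparison is asymptotic in $K$.

## VI. Conclusion

For $C^1$, piecewise $C^2$ entrywise penalties, convexity of the reduced penalty on $[-1/2,1]$ decides whether every local minimizer of RPMA has gap $\lambda\cdot o(K)$ on every instance. When this convexity fails, accuracy $c\lambda K$ is NP-hard to achieve. An entry-dependent penalty can still encode nonnegativity and boundedness with a gap of at most $70\lambda$.

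The classification does not cover nondifferentiable penalties such as $|x|$. Its negative results concern worst-case matrices, with $K$ proportional to $n$ in the hardness reduction, and do not rule out good behavior of the Huber penalty on random models. It also remains to find the exact growth of $\Gamma_g$ when $\bar g$ is convex but $\bar g''$ vanishes more slowly than $x^2$ at the origin.
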